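# THE PRICE OF MONOTONICITY IN ACTIVE CLUSTER FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-based active clustering improves an initial clustering by merging clusters in response to human queries. Such a method should be monotone, never making the clustering worse, and it should be efficient. In this paper, we determine the trade-off between these two demands, with no assumption on purity, cluster sizes or the number of classes. Quality is measured by the variation of information to the ground truth, relative to the best possible fusion of the $k$ initial clusters. If $k^{\alpha+o(1)}$ samples may be shown to the oracle, where $\alpha\ge1$, the optimal approximation ratio of a monotone algorithm is exactly $1+2/\alpha$. With a near-linear budget, the optimal ratio is **3 with monotonicity and 2 without it**, and the latter is attained by one random representative per cluster. The ratio $1+2/\alpha$ also governs $1-\mathrm{NMI}$ as the initial normalized mutual information (NMI) approaches 1.

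## 1 INTRODUCTION

Active Constrained Clustering (ACC) asks an oracle whether two samples belong to the same class. It suits tasks such as face clustering, where the label space is large and unknown. **Cluster-based methods** save queries by operating on the clusters of an initial solution, and they come in two kinds. **(1) Representative-based methods** (Van Craenendonck et al., 2017) merge clusters whose representatives are must-linked, which can lower the clustering quality. **(2) Purity-based methods**, such as Active Probabilistic Clustering (APC; Anonymous, n.d.) and A3S (Deng et al., 2024), first test whether the clusters are nearly pure. They rely on the following theorem. If two clusters share a dominant class and have purity at least $t\ge0.7$, and the current NMI is at least $2(1.0586-t)$, then merging them does not lower NMI.

APC lists Monotonicity and Efficiency among the requirements of ACC. Its theorem identifies some harmless merges, but does not say how much improvement a cautious algorithm gives up. This work asks: *how close to the best fusion can an algorithm come on a given budget, if it is not allowed to do harm?*

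**Our Contributions.** We answer the question for every polynomial budget that is at least near-linear in $k$.

- We give a monotone algorithm, Certified Group Fusion (CGF), with ratio $1+2/\alpha$. No monotone algorithm does better, even if it may split clusters (Theorem 1).
- We show that monotonicity has a price. Random representatives achieve ratio 2, and no test that inspects $k^{o(1)}$ samples per cluster improves on this (Theorem 2).
- We transfer both bounds of Theorem 1 to NMI (Theorem 3), and give variants with fewer pairwise queries or polynomial running time (Section 4).

## 2 MONOTONE CLUSTER FUSION

Let $C$ be the ground truth clustering of $N$ samples, and let $\Omega$ be an initial clustering with $k$ clusters. We treat every clustering as a random variable, namely the block containing a uniformly random sample. Logarithms are natural, and $L=\log k$. Asymptotic notation refers to $k\to\infty$, uniformly over instances. Neither $N$ nor the number of classes is bounded in terms of $k$.

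**Definition 2.1 (Loss).** The variation of information $\mathrm{VI}(Z,Z')=H(Z|Z')+H(Z'|Z)$ satisfies the triangle inequality (Meilă, 2007). The loss of a clustering $Z$ is $V(Z)=\mathrm{VI}(Z,C)$. It is the unnormalized shortfall of the NMI value $n(Z)$:

$$n(Z)=\frac{2I(Z;C)}{H(Z)+H(C)},\qquad 1-n(Z)=\frac{V(Z)}{H(Z)+H(C)}.$$

A *fusion* is a clustering obtained by merging clusters of $\Omega$, and $\mathrm{OPT}$ is the least loss of a fusion.

**Definition 2.2 (Budget, Monotonicity and Ratio).** An algorithm with budget $Q$ knows $\Omega$ and adaptively *inspects* at most $Q$ samples. It learns which inspected samples share a class, and outputs a fusion $Z$. It is *monotone* if $V(Z)\le V(\Omega)$ with probability $1-o(1)$ on every instance. It has *ratio* $\rho$ if, on every instance,

$$\mathbb E\,V(Z)\le(\rho+o(1))\,\mathrm{OPT}+o(1).$$

Throughout, $\alpha\ge1$ is fixed, $Q=k^{\alpha+o(1)}$, and $Q\ge2kL^7$.

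**Theorem 1 (Optimal Monotone Fusion).**

*(i) With probability at least $1-4k^{-6}$, no merge made by CGF increases the loss, and its output satisfies*

$$V(Z)\le \mathrm{OPT}+\Big(\frac2\alpha+o(1)\Big)H(C|\Omega)+O(1/L).$$

*In particular, CGF is monotone and has ratio $1+2/\alpha$.*

*(ii) No monotone algorithm with budget $Q$ has ratio below $1+2/\alpha$, even if it may output an arbitrary clustering.*

The proof is in Appendices A.1 and A.2. The excess loss in (i) is proportional to the impurity $H(C|\Omega)$, so CGF is nearly optimal when that quantity is small. Part (i) protects every merge, while part (ii) only requires the final output to be harmless.

**Theorem 2 (Fusion without Monotonicity).**

*(i) Choose one uniformly random representative in each cluster, and merge clusters whose representatives share a class. Then $\mathbb E\,V(Z)\le2\,\mathrm{OPT}$ on every instance.*

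*(ii) No algorithm with budget $Q$ has ratio below $1+1/(4\alpha-3)$. In particular, 2 is optimal when $\alpha=1$.*

The proof is in Appendix A.3. For NMI we keep a constraint on the initial NMI value, as APC does, but we need no purity constraint.

**Theorem 3 (Guarantee for NMI).** *Fix $n_0\in(0,1)$ and consider instances with $n(\Omega)\ge n_0$. Let $n^*$ be the largest NMI of a fusion.*

*(i) Run CGF with parameter $\lambda=n_0/2$. With probability at least $1-4k^{-6}$, no merge lowers NMI, and*

$$1-n(Z)\le\Big(\frac{(2-n_0)(2-n_0+2/\alpha)}{n_0^2}+o(1)\Big)(1-n^*)+\frac{o(1)}{H(C)}.$$

*(ii) Suppose an algorithm with budget $Q$ satisfies, on all these instances, both $n(Z)\ge n(\Omega)$ with probability $1-o(1)$ and $\mathbb E[1-n(Z)]\le\rho(1-n^*)+O(1)/H(C)$. Then $\rho\ge1+2/\alpha$.*

The two ratios meet as $n_0\to1$. The proof is in Appendix A.4.

## 3 CERTIFIED GROUP FUSION

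### 3.1 QUERY STRATEGY

Let $\mu_w$ be the fraction of samples in cluster $w$, and let $\nu(w,c)$ be the fraction in both $w$ and class $c$. Put $M=Q-k$. From each cluster we draw $m_w=\lceil M\mu_w\rceil$ uniform samples with replacement, and give each draw weight $\delta_w=\mu_w/m_w$. This inspects at most $Q$ samples. Summing the weights gives an unbiased estimate $\hat\nu$ of $\nu$, known up to renaming the classes.

A cluster is *active* if $\mu_w\ge1/(kL^2)$. For an active cluster,

$$m_w\ge m:=\frac{M}{kL^2}\ge L^5,\qquad \frac1{2M}\le\delta_w\le\frac1M.$$

### 3.2 GAIN TEST

For $\lambda\in(0,1/2]$, define

$$V_\lambda(Z)=(1-\lambda)H(C|Z)+\lambda H(Z|C)=H(Z,C)-(1-\lambda)H(Z)-\lambda H(C).$$

The default is $\lambda=1/2$, for which $V_\lambda=V/2$. For a set $S$ of clusters, write $\mu_S$ and $\nu(S,c)$ for the sums over $w\in S$. With $\varphi(x)=-x\log x$, set

$$h(S)=\sum_{w\in S}\varphi(\mu_w)-\varphi(\mu_S),\qquad g_S(\nu)=\sum_c\Big[\sum_{w\in S}\varphi(\nu(w,c))-\varphi(\nu(S,c))\Big].$$

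Merging $S$ lowers the entropy of the clustering by $h(S)$, and its joint entropy with $C$ by $g_S(\nu)$. It therefore lowers $V_\lambda$ by

$$G(S)=g_S(\nu)-(1-\lambda)h(S),$$

however the other clusters are merged. A *group* is a set of at least two active clusters. Its score is

$$\sigma(S)=g_S(\hat\nu)-(1-\lambda)h(S)-3\mu_S/L. \tag{1}$$

Each bracket in $g_S$ is the perspective of an entropy, so $g_S$ is concave. Sampling therefore underestimates the gain on average, which is what makes the test safe. Two lemmas control the fluctuation and the size of the underestimate.

**Lemma 1 (Concentration).** *For large $k$, with probability at least $1-4k^{-6}$, every group satisfies $|g_S(\hat\nu)-\mathbb E g_S(\hat\nu)|\le3\mu_S/L$.*

**Lemma 2 (Bias).** *Let $\theta=\log(2kL)/\log(mk)=1/\alpha+o(1)$. Every family $\mathcal S$ of disjoint groups satisfies*

$$\sum_{S\in\mathcal S}\big(g_S(\nu)-\mathbb E g_S(\hat\nu)\big)\le\theta\,H(C|\Omega)+1/L.$$

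### 3.3 CLUSTERING UPDATE

**Algorithm 1: Certified Group Fusion**

> **Input:** clustering $\Omega$, budget $Q$, parameter $\lambda$.
>
> 1. Inspect $m_w$ draws from each cluster and form $\hat\nu$.
> 2. Find a family of disjoint groups, possibly empty, with the largest total score.
> 3. Merge these groups one at a time, in any order.

Every selected group has nonnegative score, since otherwise it could be dropped. Step 2 can be done by exhaustive search, in time exponential in $k$.

## 4 ANALYSIS OF VARIANTS

### 4.1 PERFORMANCE COMPARISON

Table 1: Worst-case ratios.

| Requirement | Budget | Achieved | Lower bound |
|---|---|---|---|
| None | $k^{1+o(1)}$ | 2 | 2 |
| Monotone | $k^{1+o(1)}$ | 3 | 3 |
| Monotone | $k^{\alpha+o(1)}$ | $1+2/\alpha$ | $1+2/\alpha$ |
| Monotone, polynomial time | $k^{\alpha+o(1)}$ | $2+2/\alpha$ | $1+2/\alpha$ |

**Proposition 1 (Speed and Query Cost).** *(i) There is a monotone algorithm with budget $Q$, running time polynomial in $Q$, and ratio $2+2/\alpha$. (ii) There is a monotone algorithm with ratio $1+2/\alpha$ that makes $k^{\alpha+1+o(1)}$ pairwise queries.*

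The proof is in Appendix B. An algorithm making $q$ pairwise queries inspects at most $2q$ samples. Hence, for $0<\varepsilon<2$, the exponent of $k$ in the number of pairwise queries needed for a monotone ratio $1+\varepsilon$ lies between $2/\varepsilon$ and $2/\varepsilon+1$.

### 4.2 ABLATION STUDY

**Replacing the Gain Test by a Purity Test.** Suppose that all clusters have equal size and are evenly divided between the same two classes. A rule that merges only clusters of purity at least 0.7 merges nothing. Its loss is $L+\log2$, while $\mathrm{OPT}=\log 2$.

**Replacing Groups by Pairs.** Harmless merges of two clusters at a time have no finite ratio, even when all labels are known. Fix $d$, take a prime $q>2d$, and let the classes be the points of $\mathbb F_q^2$. For each polynomial $f$ of degree less than $d$, form a cluster with one sample from each class $(x,f(x))$. Two clusters share fewer than $d$ classes. Every pair $S$ thus has $g_S(\nu)\le(d/q)h(S)<h(S)/2$, so merging it is harmful. Yet $V(\Omega)=d\log q$, and merging everything has loss $2\log q$.

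## 5 RELATED WORK

**Guarantees for Cluster Fusion.** The closest work is the fusion theorem of APC, which also appears in Deng et al. (2024). It concerns one merge of two nearly pure clusters. Nunez-Iglesias et al. (2013) evaluate learned agglomeration by variation of information. Kushagra et al. (2018) use queries to select among candidate clusterings under a pair-counting loss, and Teo et al. (2026) study clustering from noisy pairwise observations. We know of no earlier bound on the ratio attainable by monotone fusion.

**Information-Based Objectives.** Minimizing $V_\lambda$ over fusions is an instance of the deterministic information bottleneck (Strouse & Schwab, 2017). Tiffeau-Mayer (2026) studies the same two conditional entropies for clustering validation. The generalization bounds of Shamir et al. (2010) for the bottleneck depend on the number of classes, whereas ours do not.

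**Estimation from Few Samples.** Several of our tools are borrowed. Bounded differences and the second-moment bias bound for empirical entropy appear in Antos & Kontoyiannis (2001) and Paninski (2003). Batu et al. (2005) separate rare from common symbols to approximate entropy within a factor. Moment matching follows Raskhodnikova et al. (2009), Valiant (2011) and Wu & Yang (2016). These works estimate a number. Here the class entropy cannot be estimated within any fixed factor, and the task is to choose a fusion despite that.

**Safe and Randomized Decisions.** Acting only on a lower confidence bound is familiar from safe policy improvement (Thomas et al., 2015). Theorem 2(i) adapts the independent-copy argument of Cover & Hart (1967). DuBois et al. (2011) obtain a similar factor for random clusterings of networks.

## 6 CONCLUSION

This paper determines what monotone cluster fusion can achieve with $k^{\alpha+o(1)}$ inspected samples, and shows that monotonicity raises the optimal ratio from 2 to 3 at near-linear budgets. The results are asymptotic and worst-case. The lower bounds use more classes than inspected samples, and assume that features reveal nothing beyond $\Omega$. The optimal ratio without monotonicity remains open for $\alpha>1$, as does the optimal ratio in polynomial time.

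## A PROOFS

We write $h_2$ for binary entropy and take $k$ sufficiently large.

### A.1 PROOF OF THEOREM 1(i)

*Proof of Lemma 1.* Add weight $\delta$ to a cell $(w,c)$ with $w\in S$, keeping the total mass at most 1. Then $g_S$ changes by

$$[\varphi(a+\delta)-\varphi(a)]-[\varphi(b+\delta)-\varphi(b)],\qquad 0\le a\le b\le1-\delta.$$

By concavity of $\varphi$, this lies in $[0,\delta\log(e/\delta)]$. So $g_S$ is nondecreasing in each entry, and replacing one draw from $w$ changes $g_S(\hat\nu)$ by at most $\delta_w\log(2eM)$. The squares of these bounds sum to at most $\mu_S\log^2(2eM)/M$.

Write $M=kL^7x$ with $x\ge1$. Then $\mu_SM\ge|S|L^5x$ and $\log(2eM)\le2L+\log x\le2L\sqrt x$. McDiarmid's inequality bounds the failure probability for $S$ by

$$2\exp\Big(-\frac{18\,\mu_SM}{L^2\log^2(2eM)}\Big)\le2k^{-4|S|}.$$

There are at most $k^j$ groups of size $j\ge2$, and $\sum_{j\ge2}2k^{-3j}\le4k^{-6}$. $\square$

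*Proof of Lemma 2.* For a cell of positive mass, put $p=\nu(w,c)/\mu_w$. Call it *rare* if $p<1/(mk)$, and *common* otherwise. Let $\nu'$ and $\hat\nu'$ be the two tables with rare cells set to zero. We charge each cell at most $\theta\,\nu(w,c)\log(1/p)$. These charges sum to at most $\theta H(C|\Omega)$.

**Rare Cells.** Fix $S$ and $c$. Define $r(w,c)=e^{-1/L}\nu'(w,c)/\nu'(S,c)$ on common cells and $r(w,c)=e^{-1/L}/(kL)$ on rare cells. Then $\sum_{w\in S}r(w,c)\le e^{-1/L}(1+1/L)\le1$. If $\beta_S$ is the mass of the rare cells of $S$, Gibbs' inequality gives

$$g_S(\nu)\le\sum_{w\in S,\,c}\nu(w,c)\log\frac1{r(w,c)}=g_S(\nu')+\beta_S\log(kL)+\frac{\mu_S}L.$$

A rare cell has $\log(kL)\le\theta\log(1/p)$, so the charges cover the middle term. The last terms sum to at most $1/L$ over $\mathcal S$.

**Common Cells.** We have $g_S(\hat\nu)\ge g_S(\hat\nu')$, and Jensen's inequality gives $\mathbb E\varphi(\hat\nu'(S,c))\le\varphi(\nu'(S,c))$. Thus

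$$g_S(\nu')-\mathbb Eg_S(\hat\nu)\le\sum_{w\in S,\ (w,c)\text{ common}}\big[\varphi(\nu(w,c))-\mathbb E\varphi(\hat\nu(w,c))\big].$$

Let $X=\hat\nu(w,c)$, a scaled binomial variable with mean $a=\nu(w,c)$. By Jensen's inequality under the size-biased law of $X$,

$$\varphi(a)-\mathbb E\varphi(X)=\mathbb E\Big[X\log\frac Xa\Big]\le a\log\frac{\mathbb EX^2}{a^2}=a\log\Big(1+\frac{1-p}{m_wp}\Big)\le a\,\psi\Big(\log\frac1p\Big),$$

where $\psi(y)=\log(1+(e^y-1)/m)$. This function is convex, with $\psi(0)=0$ and $\psi(\log(mk))\le\log(1+k)$. Hence $\psi(y)\le\theta y$ on $[0,\log(mk)]$, and the charges cover these terms too. $\square$

**Putting Together.** Work on the event of Lemma 1. Concavity gives $\mathbb Eg_S(\hat\nu)\le g_S(\nu)$, so

$$G(S)\ge\sigma(S)\quad\text{for every group }S. \tag{2}$$

In particular, no merge of CGF increases $V_\lambda$.

Let $Z^*$ be any fusion, and obtain $Z^\circ$ from it by making each inactive cluster a separate block. Inactive clusters have total mass $\tau\le L^{-2}$. Therefore

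$$\mathrm{VI}(Z^\circ,Z^*)=H(Z^\circ|Z^*)\le h_2(\tau)+\tau L=O(1/L), \tag{3}$$

and $V_\lambda(Z^\circ)\le V_\lambda(Z^*)+O(1/L)$. By Lemmas 1 and 2, the groups of $Z^\circ$ have total score at least

$$V_\lambda(\Omega)-V_\lambda(Z^\circ)-\theta H(C|\Omega)-7/L.$$

The family selected by CGF scores at least as much. By (2),

$$V_\lambda(Z)\le V_\lambda(Z^*)+\theta H(C|\Omega)+O(1/L). \tag{4}$$

Taking $\lambda=1/2$ and an optimal $Z^*$ gives the stated bound. Moreover, $H(C|\Omega)\le H(C|Z^*)\le\mathrm{OPT}$. Any two fusions are at distance at most $L$, so the failure event adds $o(1)$ to the expected excess loss. The ratio is thus $1+2/\alpha$. $\square$

### A.2 PROOF OF THEOREM 1(ii)

We build two indistinguishable random instances. Merging is harmful in the first and very useful in the second. Fix $\varepsilon\in(0,1/4)$ and an integer $d\ge1$. Constants may depend on both.

**Matching Moments.** There are finitely supported probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $d$, such that $\pi_0(\{0\})\ge1-\varepsilon$ and $\pi_1(\{0\})=0$.

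To see this, take the nodes $u_j=B^{j-d}$ for $0\le j\le d$. For every polynomial $f$ of degree at most $d$, interpolation gives

$$f(0)=\sum_ja_jf(u_j),\qquad a_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j}.$$

As $B\to\infty$, we have $a_0\to1$ and $a_j\to0$ for $j\ge1$. Fix a large $B$, move the negative terms to the left, and normalize both sides.

**The Instances.** Following Kingman (1978), a *paintbox* consists of class probabilities and a remaining probability $\beta$ of *dust*. Each dust sample forms a class by itself. Put $s=Q^{-1/d}$ and $\Lambda=(1+2\varepsilon)Q$. The random paintbox $P_i$, for $i\in\{0,1\}$, is obtained by normalizing the following weights:

- one large class of weight $(1-2\varepsilon)Q$;
- dust of weight $\Lambda\pi_i(\{0\})$;
- for each atom $u>0$ of $\pi_i$, an independent $\mathrm{Poisson}(\Lambda\pi_i(\{u\})/(su))$ number of classes of weight $su$.

The total weight has mean $2Q$ and variance at most $\Lambda s$. So, with probability $1-o(1)$, there are at most $R=O(Q^{1+1/d})$ non-dust classes, and the large class has probability $1/2-\varepsilon+o(1)$. In $P_1$ we have $\beta=0$. In $P_0$, with probability $1-o(1)$,

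$$\beta\ge(1/2+\varepsilon)(1-\varepsilon)-o(1)\ge1/2+\varepsilon/4.$$

Let $\xi=\lceil\log L\rceil$ and $N=kQ^\xi$. Instance $i$ has $k$ equal clusters. The classes of all samples are drawn independently from $P_i$, regardless of their clusters.

**Indistinguishability.** Draw from $P_i$ a Poisson number of samples, with mean equal to the total weight. The count of the large class has the same law for both $i$ and is independent of the other counts. Among the other classes, including dust, the numbers seen exactly $j=1,2,\dots$ times are independent Poisson variables with means

$$b_j^{(i)}=\Lambda\int e^{-su}\frac{(su)^{j-1}}{j!}\,d\pi_i(u).$$

Expand the exponential. All terms of degree at most $d$ in $u$ agree for the two measures, so

$$\sum_{j\ge1}|b_j^{(0)}-b_j^{(1)}|\le e^2\Lambda s^{d+1}=o(1).$$

This sum bounds the total variation distance between the laws of the block sizes. Given the block sizes, the partition of the draws is uniform, by exchangeability. There are at least $Q$ draws with probability $1-o(1)$. Hence the partitions of the first $Q$ draws from $P_0$ and $P_1$ are at total variation distance $o(1)$.

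We may assume that the algorithm inspects exactly $Q$ distinct samples. Whichever it selects, their classes are successive independent draws from the paintbox. Its output $Z$ depends only on its coins and the partition of these draws. So the laws of $Z$ in the two instances are at distance $o(1)$.

**The Loss Is Almost Linear in the Entropy.** We claim that in either instance

$$V(Z)=H(C)+(1-2\beta)H(Z)+o_P(1)\,(1+H(Z)), \tag{5}$$

where $o_P(1)$ tends to zero in probability. The same holds with $\Omega$ in place of $Z$.

Condition on a paintbox with at most $R$ non-dust classes, and redraw the classes of the inspected samples. This moves $C$ by at most $2h_2(Q/N)+2(Q/N)\log N=o(1)$ in variation of information. It therefore changes $V(Z)$ and $H(C)$ by $o(1)$. The new classes are independent draws that are also independent of $Z$, so we may treat $Z$ as fixed.

Let $Y$ be the class of a sample, with all dust given one symbol $*$, and let $p$ be its law under the paintbox. For a block $z$ of $Z$, let $\mu_z=|z|/N$ and let $\hat p_z$ be the empirical law of $Y$ on $z$. Then

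$$I(Z;Y)\le\sum_z\mu_z\,\mathrm{KL}(\hat p_z\|p),\qquad \mathbb E\,\mathrm{KL}(\hat p_z\|p)\le\log\big(1+\mathbb E\chi^2(\hat p_z\|p)\big)\le\log\Big(1+\frac R{|z|}\Big).$$

Blocks with $|z|<\sqrt N$ have total mass at most $2H(Z)/\log N$. Since $\log R=o(\log N)$,

$$\mathbb E\,I(Z;Y)\le\frac R{\sqrt N}+\frac{2\log(1+R)}{\log N}H(Z)=o(1)(1+H(Z)). \tag{6}$$

Dust classes are singletons and contribute nothing to $H(Z|C)$. Writing $z(x)$ for the block of sample $x$, and $\hat P$ for the empirical law of $(Z,Y)$, we get

$$H(Z|C)=\frac1N\sum_{x:\,Y_x\ne*}\log\frac1{\mu_{z(x)}}-\sum_{y\ne*}\hat P(y)\,\mathrm{KL}(\hat P_{Z|y}\|\hat P_Z).$$

The first term has mean $(1-\beta)H(Z)$ and variance at most $(\log N)^2/N$. The subtracted sum lies in $[0,I(Z;Y)]$. Now (5) follows from (6), Markov's inequality, and $V(Z)=H(C)-H(Z)+2H(Z|C)$.

**Putting Together.** In instance 0, we have $1-2\beta\le-\varepsilon/2$ and $H(\Omega)=L$. Monotonicity and (5) force $H(Z)\ge(1-o(1))L$ with probability $1-o(1)$. This event concerns $Z$ alone, so it also has probability $1-o(1)$ in instance 1. There $\beta=0$, and with probability $1-o(1)$,

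$$V(Z)\ge H(C)+(1-o(1))L,\qquad H(C)\le(A+o(1))L, \tag{7}$$

where $A=(1/2+\varepsilon)(1+1/d)\alpha$. The second bound follows from $H(C)\le\log2+(1/2+\varepsilon+o(1))\log R$.

By averaging, there is a fixed instance on which (7) holds with probability $1-o(1)$. Merging all clusters shows that $\mathrm{OPT}\le H(C)$. The ratio is therefore at least $1+1/A$. Let $\varepsilon\to0$ and $d\to\infty$. $\square$

### A.3 PROOF OF THEOREM 2

**Upper Bound.** Let $\mathbf r$ be the list of representatives. Draw an independent uniform sample, with class $C$, and let $C'$ be the class of its cluster's representative. Over both sources of randomness, $(\Omega,C')$ has the same law as $(\Omega,C)$. Every fusion $Z^*$ is a function of $\Omega$, so

$$\mathbb E\,V(Z)=H(C'|C,\mathbf r)+H(C|C',\mathbf r)\le\mathrm{VI}(C,C')\le\mathrm{VI}(C,Z^*)+\mathrm{VI}(Z^*,C')=2V(Z^*).$$

**Lower Bound.** Put $T=\lceil QL/k\rceil$ and $R=\lceil T^2L\rceil$, so that $\log R=(2\alpha-2+o(1))L$. Each cluster has $kR$ samples and an independent uniform type $\tau_w\in\{+1,-1\}$.

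- A *private* cluster ($\tau_w=+1$) consists of $R$ classes of its own, each of size $k$.
- A *shared* cluster ($\tau_w=-1$) has one sample from each class in a common pool of $kR$ classes.

Within each cluster, the classes are arranged uniformly at random. Let $J$ be the number of shared clusters. Merging exactly these has loss $\log R+(J/k)L$, so $\mathbb E\,\mathrm{OPT}\le\log R+L/2$.

Let $s_w\in[0,L]$ be the logarithm of the number of clusters in the output block containing $w$. The loss is the average over samples of $\log(|z|/|z\cap c|)+\log(|c|/|z\cap c|)$, where $z$ and $c$ are the sample's block and class. This equals $\log R+s_w$ in a private cluster. It is at least $\log(kR)+\log J-s_w$ in a shared cluster. By convexity of $J\log J$,

$$\mathbb E\,V(Z)\ge\log R+L-O(1)+\frac1k\sum_w\mathbb E[\tau_ws_w]. \tag{8}$$

We show that the last term is $O(1)$. Let $N_w$ be the number of samples inspected in $w$. At most $k/L$ clusters have $N_w>T$, and they contribute at most 1 in absolute value.

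Now fix $w$. Consider a reference run, with the same coins, in which every sample of $w$ is a singleton class. Stop it if it requests more than $T$ samples of $w$. This run is independent of the type and arrangement of $w$. The true run agrees with it up to that point unless one of its inspected samples in $w$ shares a class with another of its inspected samples. That event has probability at most

$$\frac{T^2}R+\frac{TQ}{kR}\le\frac2L.$$

Outside this event, $s_w\mathbf 1\{N_w\le T\}$ equals a $[0,L]$-valued variable independent of $\tau_w$. Hence $|\mathbb E[\tau_ws_w\mathbf 1\{N_w\le T\}]|\le2$.

By (8), the ratio is at least $(2\alpha-1)/(2\alpha-3/2)=1+1/(4\alpha-3)$. $\square$

### A.4 PROOF OF THEOREM 3

Write $D(Z)=H(Z)+H(C)$.

**Upper Bound.** Merging $S$ lowers $D$ by $h(S)$, and the mutual information by $h(S)-g_S(\nu)$. By (2), a selected group has $h(S)-g_S(\nu)\le\lambda h(S)$. If the current NMI is $n\ge2\lambda$, the new numerator is thus at least $nD-2\lambda h(S)\ge n(D-h(S))$. By induction, no merge lowers NMI.

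Let $Z^*$ attain $n^*$. Since $\lambda V\le V_\lambda\le(1-\lambda)V$ and $H(C|\Omega)\le V(Z^*)$, (4) gives

$$V(Z)\le\frac{2-n_0+2\theta}{n_0}\,V(Z^*)+o(1).$$

The denominators satisfy

$$D(Z^*)=\frac{2I(Z^*;C)}{n^*}\le\frac{2H(C)}{n_0},\qquad D(Z)=\frac{2H(Z,C)}{2-n(Z)}\ge\frac{2H(C)}{2-n_0}.$$

Substituting these into $1-n=V/D$ proves (i).

**Lower Bound.** Take the instances of Appendix A.2, with $Q$ the budget allowed for $2k$ clusters. Add $k$ equal clusters, each an entire new class, so that the old samples have total mass $\omega=\xi^{-2}$. Primes will denote quantities computed on the old samples alone.

We have $\omega\log N=o(L)$. Hence $V(\Omega)=o(L)$, while $H(\Omega)$ and $H(C)$ are both $(1+o(1))L$. Every padded instance therefore has $n(\Omega)\ge n_0$.

A fusion has $D(Z)\le D(\Omega)$, so $n(Z)\ge n(\Omega)$ implies $V(Z)\le V(\Omega)$. Conditioning on whether a sample is old gives $V(Z)\ge\omega V'(Z')$, with equality for $Z=\Omega$. So restricting the output to the old samples gives a monotone algorithm on the original instances, and (7) applies. On some fixed instance,

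$$\mathbb E[1-n(Z)]\ge(1-o(1))\,\frac{\omega\,(H'(C)+L)}{2L},\qquad H'(C)\le(A+o(1))L.$$

Merging just the old clusters gives $1-n^*\le(1+o(1))\,\omega H'(C)/(2L)$. Finally, $1/H(C)=o(\omega)$. Thus $\rho\ge1+1/A$, and we conclude as before. $\square$

## B ALGORITHM DETAILS

### B.1 POLYNOMIAL RUNNING TIME

*Proof of Proposition 1(i).* Replace Step 2 of CGF as follows. Choose one of the draws from each cluster uniformly, and let $Z_r$ be the fusion given by these representatives. Detach its inactive clusters, and retain only the groups with nonnegative score. By (2), the algorithm is monotone.

Let $\hat V$ be the loss under $\hat\nu$, which has the same cluster masses as $\nu$. On the event of Lemma 1, (1), (2) and (3) give

$$V(\Omega)-V(Z)\ge\hat V(\Omega)-\hat V(Z_r)-O(1/L).$$

Both differences are bounded by $L$ in absolute value, so this also holds in expectation.

Let $Z^\circ$ be an optimal fusion with its inactive clusters detached. The upper bound of Appendix A.3, applied to $\hat\nu$, gives $\mathbb E\hat V(Z_r)\le2\,\mathbb E\hat V(Z^\circ)$. Conditional entropy is concave in the joint law, so $\mathbb E\hat V(Z^\circ)\le V(Z^\circ)$. Lemma 2 gives

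$$\mathbb E[\hat V(\Omega)-\hat V(Z^\circ)]\ge V(\Omega)-V(Z^\circ)-2\theta H(C|\Omega)-2/L.$$

Combining these inequalities,

$$\mathbb E\,V(Z)\le2V(Z^\circ)+2\theta H(C|\Omega)+o(1)\le(2+2\theta)\,\mathrm{OPT}+o(1).\qquad\square$$

### B.2 FEWER PAIRWISE QUERIES

*Proof of Proposition 1(ii).* For a draw $x$ of class $c$ from a cluster $w$ in a group $S$, put

$$f_S(x)=\log\frac{\hat\nu(S,c)}{\hat\nu(w,c)}\in[0,\log(2M)].$$

Then $g_S(\hat\nu)$ is the sum over $w\in S$ of $\mu_w$ times the average of $f_S$ over the draws from $w$. Comparing $x$ with all other draws takes at most $Q$ queries and determines $f_S(x)$ for every $S$.

Set $M'=2kL^5\log^2(2M)$. Estimate each average from $\lceil M'\mu_w\rceil$ draws of $w$, selected uniformly with replacement. Given $\hat\nu$, Hoeffding's inequality shows that the estimate of $g_S(\hat\nu)$ errs by more than $\mu_S/L$ with probability at most

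$$2\exp\Big(-\frac{2\mu_SM'}{L^2\log^2(2M)}\Big)\le2k^{-4|S|}.$$

Use these estimates in (1), with margin $4\mu_S/L$. The argument of Appendix A.1 then applies, with failure probability at most $8k^{-6}$. The number of queries is at most $(M'+k)Q=k^{\alpha+1+o(1)}$. $\square$
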